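\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}

\title{K-Means Panel Data Clustering with Small Groups:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of \citet{nishi}, according to which K-means classifies every unit of a panel correctly and yields asymptotically normal slopes even when some groups are small. We obtain three results. First, the theorem is false as stated: all of its conclusions can fail with i.i.d.\ Gaussian errors. Second, we prove all of them under a corrected condition on the smallest group, by a short argument resting on two deterministic inequalities. The corrected theorem covers every design in which the first lemma of the original proof is true. Third, the condition cannot be weakened: it is necessary for the conclusions to hold at all values of the slopes. In the Gaussian location model, a group of size $N^{\alpha}$ needs a sample period longer than $N^{1-\alpha}$, not $N^{1-2\alpha}$.
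\end{abstract}

\noindent\emph{Keywords}: Clustering, K-means, oracle property, panel data, small groups

\noindent\emph{JEL Codes}: C23, C38

\section{Introduction}

Latent groups let a panel regression have heterogeneous slopes while still pooling units. The least-squares (LS), or K-means, estimator of such models was studied by \citet{linng} and \citet{bm}. The latter show that, when the group sizes are proportional to the number of units $N$, it is asymptotically equivalent to the oracle estimator that knows the groups. Related results are given by \citet{liu} and \citet{do}.

The main theorem of \citet{nishi}, Theorem 1 of that paper, extends this theory to panels whose smallest group has size of order $N^\alpha$ with $\alpha<1$. It asserts perfect classification, asymptotic normality, and an expansion of the residual variance. The sample period $T$ must satisfy $N^{1-2\alpha}/T\to0$ if $\alpha<1/2$, and may be any positive power of $N$ otherwise.

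That statement cannot be proved, because it is false. With i.i.d.\ errors, splitting a large group according to its noise lowers the sum of squared residuals (SSR) by an amount of order $N$. Merging the small group into another raises it by an amount of order $N^\alpha T$. If $T$ is of smaller order than $N^{1-\alpha}$, making both changes beats the true partition. Proposition \ref{prop:example} makes this rigorous for every $\alpha\in(0,1)$. We therefore prove the same three conclusions, for the same estimator, under a corrected condition (Theorem \ref{thm:main}). We also show that the condition is necessary for them to hold at all values of the slopes (Theorem \ref{thm:converse}).

The proof is much shorter than the argument of \citet{nishi}, which follows \citet{bm}. That argument approximates the objective function uniformly, proves Hausdorff consistency, expands the misclassification event and bounds its probability uniformly over a neighborhood of the truth, and then estimates the distance to the oracle. We use only two facts: the estimator fits at least as well as the truth, and no unit gains by changing its label. Each gives a quadratic inequality, and together they bound the error in every unit's fitted slope. Perfect classification follows by counting labels. The estimator then \emph{equals} the oracle, so there is no remainder to estimate.

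Several ingredients have precedents. Comparing the fit with that of the truth, and reducing to the oracle, are taken from \citet{bm}. In a location model with large groups, \citet{do} control the noise through its unit-level averages, as we do in Proposition \ref{prop:suff}(i). Outside panel data, \citet{za} derive label consistency of K-means deterministically from the maximum or average distance of the data to the true centers. The tendency of K-means to split a large cluster and miss a small one is well known; \citet{lc} give a deterministic example. What we add is the short proof for the panel regression, a single noise statistic that governs both success and failure, and the counterexample.

Section \ref{sec:model} sets out the model. Section \ref{sec:results} states the results, Section \ref{sec:gfe} comments on grouped fixed-effects (GFE), and Section \ref{sec:conc} concludes. The Appendix contains the proofs, which use no result of the papers cited.

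\textbf{Notation}: We write $[m]=\{1,\ldots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $A\preceq B$ when $B-A$ is positive semidefinite. Limits are taken as $N,T\to\infty$, and ``w.p.a.1'' means with probability approaching one.

\section{Model and Assumptions}\label{sec:model}

\subsection{Model and the LS estimator}

The data satisfy
\begin{equation}\label{model}
y_{it}=x_{it}'\theta^0_{k_i^0}+\varepsilon_{it},\qquad i\in[N],\ t\in[T],
\end{equation}
with slopes $\theta_k^0\in\Theta\subset\mathbb R^p$, nonrandom memberships $k_i^0\in[K]$, and $K$ known. Let $G_k^0=\{i:k_i^0=k\}$, $N_k^0=|G_k^0|$, and $n=\min_kN_k^0$. The LS estimator $(\widehat\theta_1,\ldots,\widehat\theta_K,\widehat k_1,\ldots,\widehat k_N)$ is any global minimizer of
\[
\frac1{NT}\sum_{i=1}^N\sum_{t=1}^T(y_{it}-x_{it}'\theta_{k_i})^2
\]
over $\Theta^K\times[K]^N$, and $\widehat\sigma^2$ is the minimum. Define
\[
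H_i=\frac1T\sum_{t=1}^Tx_{it}x_{it}',\qquad s_i=\frac1T\sum_{t=1}^Tx_{it}\varepsilon_{it},
\]
and two measures of noise,
\begin{equation}\label{def:R}
u=\max_{i\in[N]}\|s_i\|,\qquad
R=\max_{k\in[K]}\ \max_{\emptyset\ne S\subset G_k^0}\frac{\|\sum_{i\in S}s_i\|}{\sqrt{n|S|}}.
\end{equation}
Up to constants, $nTR^2$ is the largest fall in SSR obtainable by giving part of a true group a slope of its own, while $nT$ is the cost of ignoring the smallest group. Thus $R^2$ is the ratio of gain to cost.

\subsection{Assumptions}

\begin{asm}\label{a1}
(a) $K\ge2$ is fixed and $n\ge1$. (b) $\Theta$ is compact, and $\theta_1^0,\ldots,\theta_K^0$ are fixed and distinct. (c) Each $\theta_k^0$ is interior to $\Theta$.
\end{asm}

\begin{asm}\label{a2}
(a) For some constants $0<c\le M$, w.p.a.1, $cI_p\preceq H_i\preceq MI_p$ for all $i$. (b) $u\pto0$. (c) $(NT)^{-1}\sum_{i,t}\varepsilon_{it}^2\pto\sigma^2$.
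\end{asm}

\begin{asm}\label{a3}
For each $k$, with $\Sigma_k$ positive definite,
\[
\overline H_k\coloneqq\frac1{N_k^0}\sum_{i\in G_k^0}H_i\pto\Sigma_k,\qquad
Z_k\coloneqq\sqrt{\frac T{N_k^0}}\sum_{i\in G_k^0}s_i\dto N(0,\Omega_k).
\]
\end{asm}

For comparison, Assumptions 1--3 of \citet{nishi}, which we call N1--N3, read as follows in our notation.
\begin{itemize}
\item[N1.] $K$ is fixed and $N_k^0\asymp N^{\alpha_k}$, where $1=\alpha_1\ge\cdots\ge\alpha_K=\alpha$ and $\alpha\in[0,1)$.
\item[N2.] (a) $\Theta$ is compact. (b), (c) $x_{it}$ and $\varepsilon_{it}$ have bounded fourth moments, and $E[\varepsilon_{it}]=0$. (d) $\sum_is_i=O_p(\sqrt{N/T})$. (e) A rank condition, implied by (f), holds. (f) For large $T$, the eigenvalues of all $H_i$ exceed $c>0$. (g) $N^{1-2\alpha}/T\to0$ if $\alpha<1/2$; otherwise $N/T^\nu\to0$ for some $\nu>0$. (h) The true slopes are separated. (i), (j) Both $\max_iP(\operatorname{tr}H_i\ge M)$ and $\max_iP(\|s_i\|\ge\epsilon)$ are $o(T^{-\delta})$ for all $\epsilon,\delta>0$. (k) Assumption \ref{a2}(c) holds with $\sigma^2>0$.
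\item[N3.] $E[x_{it}\varepsilon_{it}]=0$, and Assumption \ref{a3} holds with $\Omega_k=\lim\operatorname{Var}(Z_k)$ positive definite.
\end{itemize}
These imply all of our assumptions except \ref{a1}(c). Indeed, either case of N2(g) bounds $N$ by a power of $T$, so N2(f), (i), (j) and a union bound give Assumptions \ref{a2}(a) and (b). The rest is immediate. Assumption \ref{a1}(c) is tacit in \citet{nishi}, where the minimizer over $\Theta$ is identified with OLS. It is needed for normality: if $\Theta=[0,1]$ and $\theta_1^0=0$, the estimation error is never negative. We regard it as part of N2(a).

\section{Asymptotic Results in Models without GFE}\label{sec:results}

\subsection{Perfect classification and asymptotic normality}

\begin{thm}\label{thm:main}
Let Assumptions \ref{a1}--\ref{a3} hold in model \eqref{model}, and let $R\pto0$. Then, after relabeling the estimated groups,

\noindent(i) $P(\widehat k_i=k_i^0\text{ for all }i\in[N])\to1$;

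\noindent(ii) $\sqrt{N_k^0T}\,(\widehat\theta_k-\theta_k^0)\dto N(0,\Sigma_k^{-1}\Omega_k\Sigma_k^{-1})$ for every $k\in[K]$;

\noindent(iii) $\widehat\sigma^2=(NT)^{-1}\sum_{i,t}\varepsilon_{it}^2+O_p((NT)^{-1})$, and hence $\widehat\sigma^2\pto\sigma^2$.
\end{thm}

These are the three conclusions of Theorem 1 of \citet{nishi}. Groups may consist of a single unit, and Assumption \ref{a1}(c) is used only for (ii). The next result gives two ways to check the condition on $R$.

\begin{prop}\label{prop:suff}
Each of the following implies $R\pto0$.

\noindent(i) $N^{-1}\sum_iE\|\sqrt T s_i\|^2=O(1)$ and $N/(nT)\to0$.

\noindent(ii) N1 and N2 hold, and
\begin{equation}\label{claim}
\sup_{\Theta^K\times[K]^N}\Bigl|\sum_{i=1}^Ns_i'(\theta_{k_i}-\theta^0_{k_i^0})\Bigr|=O_p(\sqrt{N/T}).
\end{equation}
\end{prop}

The moment bound in (i) holds when $x_{it}\varepsilon_{it}$ has mean zero and uniformly summable autocovariances. Under N1, the rate condition in (i) is $N^{1-\alpha}/T\to0$.

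Bound \eqref{claim} is the conclusion of Lemma A.1 of \citet{nishi}, on which the original proof rests. By (ii), Theorem \ref{thm:main} covers every design in which that lemma is true. The lemma is also where the original proof fails. It deduces \eqref{claim} from N2(d), which controls the sum of $s_i$ over all units but not over subsets chosen using the data.

\subsection{Necessity of the condition}

\begin{thm}\label{thm:converse}
Let Assumptions \ref{a1}--\ref{a3} hold in model \eqref{model}. Let $\Delta=\max_{k,l}\|\theta_k^0-\theta_l^0\|$, and let $\mathcal E$ be the event that the estimated partition is the true one.

\noindent(i) $P(\mathcal E\cap\{R>2M\Delta\})\to0$.

\noindent(ii) If any one of the three conclusions of Theorem \ref{thm:main} holds, then $P(R>2M\Delta)\to0$.

\noindent(iii) Fix $\Theta$, the memberships, and the law of $\{x_{it},\varepsilon_{it}\}$. The conclusions of Theorem \ref{thm:main} hold for all slopes allowed by Assumption \ref{a1} if and only if $R\pto0$.
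\end{thm}

Part (iii) is the sense in which Theorem \ref{thm:main} is best possible. For any law of the regressors and errors that satisfies N1--N3, either Theorem \ref{thm:main} applies or the original statement is false at some admissible slopes.

\subsection{A counterexample to the original statement}

\begin{prop}\label{prop:example}
Let $K=2$, $x_{it}=1$, $\Theta=[-2,2]$, $(\theta_1^0,\theta_2^0)=(0,1)$, and let $\varepsilon_{it}$ be i.i.d.\ $N(0,1)$. Take $N_2^0=\lfloor N^\alpha\rfloor$ and $T=\lceil N^\beta\rceil$, where $0<\alpha<1$ and $\beta>\max\{0,1-2\alpha\}$. Then N1--N3 hold. Moreover:

\noindent(i) if $\beta>1-\alpha$, all three conclusions of Theorem \ref{thm:main} hold;

\noindent(ii) if $\beta<1-\alpha$, each of them fails under any relabeling, and $P(\mathcal E)\to0$.
\end{prop}

The range in (ii) is nonempty for every $\alpha\in(0,1)$. One instance is $\alpha=1/2$ and $\beta=1/4$.

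\begin{rem}
At $\alpha=0$ the original and corrected rates agree, but N1--N3 are still insufficient. In the design above, take $N$ odd, $G_2^0=\{N\}$, and $T=N^2$. For $i<N$, add $(-1)^i\xi t^{-1/8}$ to $\varepsilon_{it}$, where $\xi$ is an independent symmetric sign. The added terms have mean zero, are bounded, cancel within $G_1^0$, and tend to zero as $t\to\infty$, so N1--N3 hold. Taking for $S$ the even units gives $R\ge\{(N-1)/2\}^{1/2}T^{-1/8}-O_p(T^{-1/2})\pto\infty$. By Theorem \ref{thm:converse}, all three conclusions fail.
\end{rem}

\begin{rem}
A different estimator attains all three conclusions under N1--N3 alone. The unit-by-unit OLS estimates $\theta^0_{k_i^0}+H_i^{-1}s_i$ lie within $u/c$ of the true slopes w.p.a.1. Hence, w.p.a.1, every distance between estimates in one group is smaller than every distance across groups, and single linkage stopped at $K$ clusters returns the true partition. LS on that partition satisfies (ii) and (iii) by the second paragraph of the proof of Theorem \ref{thm:main}. Classification by pairwise distances is the idea behind \citet{vl} and \citet{mugnier}.
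\end{rem}

\section{Models with GFE}\label{sec:gfe}

Theorem 2 of \citet{nishi} is a counterpart of the main theorem for models with GFE. Its Assumption 2$'$(f$'$) bounds away from zero the smallest eigenvalue of
\[
\begin{pmatrix}H_i&X_i'/\sqrt T\\ X_i/\sqrt T&I_T\end{pmatrix},\qquad X_i=(x_{i1},\ldots,x_{iT})'.
\]
Since $H_i=X_i'X_i/T$, this matrix annihilates $(v',-v'X_i'/\sqrt T)'$ for every $v\in\mathbb R^p$. No design satisfies the assumption, so that theorem holds vacuously. We do not attempt a reformulation here.

\section{Conclusion}\label{sec:conc}

The oracle property of K-means with small groups follows from two quadratic inequalities, provided that the gain from splitting a group is negligible relative to the cost of losing the smallest one. This proviso cannot be dropped. For weakly dependent data it holds when $nT/N\to\infty$, and the Gaussian example shows that the resulting exponent $1-\alpha$ is exact. Adding units to the large groups can therefore make K-means lose a small group that it would otherwise find.

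\appendix
\section*{Appendix: Proofs of Results of Section \ref{sec:results}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

Put $\ell_i(d)=d'H_id-2s_i'd$. The SSR of unit $i$ at slope $\theta$ is $\sum_t\varepsilon_{it}^2+T\ell_i(\theta-\theta^0_{k_i^0})$, so the LS estimator minimizes $\sum_i\ell_i(\theta_{k_i}-\theta^0_{k_i^0})$. Define
\[
d_i=\widehat\theta_{\widehat k_i}-\theta^0_{k_i^0},\qquad
L=\sum_{i=1}^N\ell_i(d_i),\qquad
r=\max_{k\in[K]}\min_{l\in[K]}\|\widehat\theta_l-\theta_k^0\|.
\]
The true parameters are feasible and give the value zero. Hence
\begin{equation}\label{eq:L}
\widehat\sigma^2-\frac1{NT}\sum_{i,t}\varepsilon_{it}^2=\frac LN\le0.
\end{equation}

\begin{lem}\label{lem}
If $cI_p\preceq H_i\preceq MI_p$ for all $i$, then, with $\kappa=\sqrt{M/c}\ge1$,
\[
\text{(i)}\quad r\le 2KR/c,\qquad\qquad\text{(ii)}\quad\max_i\|d_i\|\le\kappa r+2u/c.
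\]
\end{lem}

\begin{proof}
(i) Let $D=(\sum_i\|d_i\|^2)^{1/2}$. Sort the units by the pair $(k_i^0,\widehat k_i)$ into at most $K^2$ nonempty cells. Each cell $S$ lies in one true group, and $d_i$ takes a single value $d_S$ on it. By $L\le0$, \eqref{def:R}, and the Cauchy--Schwarz inequality,
\[
cD^2\le\sum_id_i'H_id_i\le2\sum_Sd_S'\sum_{i\in S}s_i\le2\sqrt n\,R\sum_S\sqrt{|S|}\,\|d_S\|\le2\sqrt n\,RKD.
\]
Thus $D\le2\sqrt n\,RK/c$. A group $k$ attaining the maximum in $r$ has at least $n$ members, each with $\|d_i\|\ge r$. So $\sqrt n\,r\le D$, which gives (i).

(ii) Some estimated slope lies within $r$ of $\theta^0_{k_i^0}$, and moving unit $i$ to it cannot lower the objective. Therefore
\[
c\|d_i\|^2-2u\|d_i\|\le\ell_i(d_i)\le Mr^2+2ur.
\]
It follows that $c(\|d_i\|-\kappa r)(\|d_i\|+\kappa r)\le2u(\|d_i\|+\kappa r)$, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
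Work on the event in Assumption \ref{a2}(a). By Lemma \ref{lem}, w.p.a.1 every $\|d_i\|$ is less than half the smallest distance between two true slopes. Units from different true groups then have different estimated labels. The $K$ true groups thus use $K$ disjoint nonempty subsets of $[K]$, and each subset must be a single label. This proves (i).

Whenever $\widehat k_i=k_i^0$ for all $i$, the vector $\widehat\theta_k-\theta_k^0$ minimizes the quadratic $\sum_{i\in G_k^0}\ell_i(d)$ over $d\in\Theta-\theta_k^0$. Over $\mathbb R^p$, this quadratic has the unique minimizer $(N_k^0T)^{-1/2}\overline H_k^{-1}Z_k$ and the minimum $-Z_k'\overline H_k^{-1}Z_k/T$. The minimizer is $o_p(1)$, so it is feasible w.p.a.1 by Assumption \ref{a1}(c). Hence $\sqrt{N_k^0T}(\widehat\theta_k-\theta_k^0)=\overline H_k^{-1}Z_k$ w.p.a.1, and Assumption \ref{a3} gives (ii). Summing the minima shows that, under perfect classification,
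\begin{equation}\label{eq:oracle}
0\le-TL\le\sum_{k=1}^KZ_k'\overline H_k^{-1}Z_k=O_p(1).
\end{equation}
Together with \eqref{eq:L}, this gives (iii).
\end{proof}

The proof of the corrected theorem is now complete. The remaining arguments concern the condition $R\pto0$.

\begin{proof}[Proof of Proposition \ref{prop:suff}]
(i) By the Cauchy--Schwarz and Markov inequalities, $nR^2\le\sum_i\|s_i\|^2=O_p(N/T)$.

(ii) Start with all labels equal to 1, and change those in a set $S$ to 2. The sum in \eqref{claim} changes by $(\theta_2-\theta_1)'\sum_{i\in S}s_i$. As $\Theta$ contains a ball, \eqref{claim} gives $\max_S\|\sum_{i\in S}s_i\|=O_p(\sqrt{N/T})$. Since $\|\sum_{i\in S}s_i\|\le u|S|$,
\[
R^2\le\frac un\max_S\Bigl\|\sum_{i\in S}s_i\Bigr\|=o_p\bigl(\sqrt{N^{1-2\alpha}/T}\bigr)=o_p(1),
\]
where the last step uses N2(g).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
W.p.a.1, the bounds in Assumption \ref{a2}(a) hold, $u\le M\Delta$, and $\Theta$ contains the closed ball of radius $u/M$ about each true slope. Work on this event.

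Let $S\subset G_k^0$ attain the maximum in \eqref{def:R}, and put $\overline s=|S|^{-1}\sum_{i\in S}s_i$. Then $|S|\|\overline s\|^2=nR^2$ and $\|\overline s\|\le u$. Choose $g$ with $N_g^0=n$, possibly $g=k$, and any $h\ne g$. Modify the true parameters as follows: give label $g$ the slope $\theta_k^0+\overline s/M$, assign $S$ to label $g$, and assign $G_g^0\setminus S$ to label $h$. This point is feasible. The units of $S$ contribute
\[
\sum_{i\in S}\ell_i(\overline s/M)\le-|S|\|\overline s\|^2/M=-nR^2/M.
\]
Each of the at most $n$ units of $G_g^0\setminus S$ contributes at most $M\Delta^2+2u\Delta\le3M\Delta^2$, and all other units contribute zero. So $L\le n(3M\Delta^2-R^2/M)$, and
\begin{equation}\label{eq:gain}
R>2M\Delta\quad\Longrightarrow\quad-TL\ge TM\Delta^2.
\end{equation}

Since $T\to\infty$, part (i) follows from \eqref{eq:oracle} and \eqref{eq:gain}.

For part (ii), the first conclusion of Theorem \ref{thm:main} implies $P(\mathcal E)\to1$, so part (i) applies. The second implies $r\pto0$, and hence the first, by Lemma \ref{lem}(ii) and the counting of labels in the proof of Theorem \ref{thm:main}. The third says that $TL=O_p(1)$, so \eqref{eq:gain} applies.

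For part (iii), sufficiency is Theorem \ref{thm:main}. For necessity, note that $R$, $M$, and Assumptions \ref{a2} and \ref{a3} do not involve the slopes, while Assumption \ref{a1} allows $\Delta$ to be arbitrarily small. Part (ii) then gives $P(R>\epsilon)\to0$ for every $\epsilon>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Here $H_i=1$, and the $\sqrt Ts_i$ are i.i.d.\ $N(0,1)$. Thus $\sqrt{T/N}\sum_is_i$ and each $Z_k$ are standard normal, which gives N2(d) and N3 with $\Sigma_k=\Omega_k=1$. The bound $P(|s_i|\ge\epsilon)\le2e^{-T\epsilon^2/2}$ gives N2(j), the law of large numbers gives N2(k), and $\beta>\max\{0,1-2\alpha\}$ gives N2(g). The other conditions hold by construction, with $c=1/2$ and $M=3$.

Note that $N/(nT)\asymp N^{1-\alpha-\beta}$. Part (i) therefore follows from Proposition \ref{prop:suff}(i) and Theorem \ref{thm:main}. For part (ii), take $S=\{i\in G_1^0:s_i>0\}$ in \eqref{def:R}. As $|S|\le N$,
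\[
R\ge\sqrt{\frac N{nT}}\cdot\frac1N\sum_{i\in G_1^0}\max\{\sqrt Ts_i,0\}.
\]
The first factor diverges, and the second converges in probability to $(2\pi)^{-1/2}$. Hence $R\pto\infty$, and parts (i) and (ii) of Theorem \ref{thm:converse} give the result.
\end{proof}

\end{document}
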